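# A Dichotomy for Lifted Belief Propagation with Finite Clause Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted belief propagation (BP) compresses a ground Markov network into a lifted network and reproduces there the answers of ground BP. This leaves open whether those answers are right, and whether another algorithm can do better when they are not. We prove a dichotomy for every connected lifted network whose features are clauses with finite weights. The test is whether some ground network of it has beliefs with a higher Bethe value than all beliefs that respect the lifting.

If none does, the best fixed point of lifted BP gives the true log-partition function, up to $o(n)$ for $n$ atoms. This holds for a random ground network and for large random covers of every ground network. If one does, then for some $\varepsilon>0$ it is NP-hard, under randomized reductions, to approximate the log-partition function of these ground networks within $\varepsilon n$, even at arbitrarily large girth. Clause lengths, signs and degrees are arbitrary, and no nondegeneracy assumption is made.

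## Introduction

An inference algorithm is judged by its cost and by its answers. Singla and Domingos (2008) addressed cost. They grouped the atoms and clauses of a Markov logic network into supernodes and superfeatures, and proved that BP on the resulting lifted network agrees with ground BP. That guarantee has two gaps. First, ground BP may be wrong. Second, BP started from uniform messages never visits a fixed point that treats two atoms of one supernode differently. Restricting to symmetric solutions is harmless for convex variational approximations (Bui, Huynh, & Riedel 2013), but the Bethe approximation behind BP is not convex.

We show that the second gap governs the first. If asymmetric beliefs never improve the Bethe value, lifted BP at its best fixed point is asymptotically exact on random networks. If they improve it even once, on one finite network, inference is NP-hard. So unless NP = RP, any lifted network whose ground networks admit arbitrarily accurate efficient estimates of $\frac1n\log Z$ is one on which lifted BP is already right for almost all large instances.

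The closest earlier results concern pairwise models. Sly (2010) and Sly and Sun (2014) proved that antiferromagnetic two-spin systems are hard beyond the tree uniqueness threshold. Galanis, Štefankovič and Vigoda (2015) extended this to antiferromagnetic multi-spin systems whose dominant phases are asymmetric, are nondegenerate maxima, and are related by permutations of the spins. These results allow hard constraints, and the last allows non-Boolean variables. Ours allows neither. For symmetric interactions of higher arity, Galanis and Goldberg (2016) proved hardness at sufficiently large degree. At zero temperature, Thapper and Živný (2016) showed that a finite-valued constraint language is either solved by its basic linear program or is NP-hard.

In a general lifted network we have no description of the dominant phases. We cannot assume that they are finite in number, or that any finite network attains them. We therefore treat them as an abstract compact space and prove a hardness theorem for such spaces. Its use of cores, constants and Max-Cut follows Thapper and Živný. Our second-moment bound uses concave dual potentials where Galanis *et al.* use matrix norms. Studying optimal invariant measures through their supports and dual potentials is an idea from the theory begun by Mather (1991).

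## Background

### Markov Logic and Lifted Networks

After evidence is substituted, a Markov logic network becomes a bipartite graph $G$ of Boolean atoms and clauses. A clause $a$ has positions $1,\dots,k_a$, each with a sign and an edge to an atom. It has a finite weight $w_a\ne0$. Its factor $f_a$ is $e^{w_a}$ when it is satisfied and $1$ otherwise. We write $Z(G)=\sum_\sigma\prod_af_a(\sigma_a)$, $|G|$ for the number of atoms, and $d_v$ for the degree of atom $v$. Parallel edges are allowed, though our hard instances have none.

A *lifted network* $L$ lists finitely many supernodes and superfeatures. A superfeature $a$ specifies a weight and, for each position $i$, a sign, a supernode $v(a,i)$ and a positive integer $m(a,i)$. A *ground network of $L$* is a network whose nodes are assigned these *types* so that:

- each clause agrees with its superfeature;
- each atom of type $v(a,i)$ fills position $i$ of exactly $m(a,i)$ clauses of type $a$.

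This is the information returned by Singla and Domingos's construction. Edges have types $(a,i)$. All ground networks of $L$ without parallel edges or repeated clauses arise from one Markov logic network, in which an evidence predicate for each superfeature selects its groundings.

We assume that $L$ is connected and has a ground network. Then $G$ has $\rho_u|G|$ nodes of type $u$, where $\rho_u>0$ depends only on $L$. Constants in $O(\cdot)$ also depend only on $L$, unless we say otherwise.

A *switch* exchanges the atom ends of two edges of the same type. It preserves $L$ and changes $\log Z$ by $O(1)$. We use two random models:

- A *random ground network* matches the ends of the edges of each type uniformly at random.
- A *random $N$-cover* of $G$ replaces each node by $N$ copies and each edge by an independent uniform perfect matching.

### Belief Propagation

A *state* $\beta$ gives each atom a belief $\mu_v\in[0,1]$ and each clause a distribution $b$ on $\{0,1\}^{k_a}$. The marginal $b_i$ must equal the belief of the atom in position $i$. With $H$ denoting entropy, its *Bethe value* is

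$$B(\beta)=\frac1{|G|}\Big[\sum_a\big(H(b^a)+\mathbb E_{b^a}\log f_a\big)-\sum_v(d_v-1)H(\mu_v)\Big].$$

Interior stationary points correspond to BP fixed points (Yedidia, Freeman, & Weiss 2005).

Let $\ell(\mu)=\log\frac{\mu}{1-\mu}$. Suppose $b\propto f_a\exp(\sum_ih_i\sigma_i)$. Let $p_j$ be the probability that literal $j$ is false when $\sigma_j$ has log-odds $h_j$, and let $c=1-e^{-w_a}\ne0$. The normalizer of $b$ and the outgoing messages are

$$e^{w_a}\Big(1-c\prod_jp_j\Big)\prod_j(1+e^{h_j}),\qquad \hat h_i:=\ell(b_i)-h_i=\pm\log\Big(1-c\prod_{j\ne i}p_j\Big).\tag{1}$$

Hence $|\hat h_i|\le|w_a|$ and $|\partial\hat h_i/\partial h_j|\le\theta:=1-e^{-\max_a|w_a|}<1$.

We need two standard facts.

**Counting** (see Vontobel 2013). An assignment to an $N$-cover has a *profile*: the state on $G$ formed by its empirical distributions on the copies of each node. There are $N^{O(|G|)}$ profiles. With $n=N|G|$, the expected total weight of assignments with profile $\beta$ is

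$$\exp\big(nB(\beta)+O(|G|\log N)\big).\tag{2}$$

Indeed, each node contributes a multinomial coefficient and each matching an inverse binomial coefficient. The same calculation applies to pairs of assignments. It also applies to random ground networks, with empirical distributions taken over types and error $O(\log n)$.

**Concentration** (McDiarmid 1989). Let $F$ depend on $K$ independent variables, with $O(1)$ change when one is altered. Alternatively, let it depend on independent uniform permutations of total length $K$, with $O(1)$ change under a transposition. Then $\Pr(|F-\mathbb EF|>t)\le2e^{-\Omega(t^2/K)}$. In particular,

$$\Pr(F\ge y)\ge e^{-s}\quad\Longrightarrow\quad\mathbb EF\ge y-O\big(\sqrt{K(s+1)}\big).\tag{3}$$

Combining (3) with a weak second-moment bound is a device of Frieze (1990).

## The Dichotomy

**Definition 1** A state is *symmetric* if the belief at each node depends only on its type. Let $B(L)$ be the largest value of a symmetric state. Let $B^*$ be the supremum of the values of all states on all ground networks of $L$. We call $L$ *lossless* if $B^*=B(L)$, and *symmetry-breaking* otherwise.

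The number $B(L)$ is given by a finite-dimensional maximization that does not involve the domain size.

**Theorem 1** *Let $L$ be a connected lifted network of clauses with finite nonzero weights.*

1. *Suppose $L$ is lossless. Then $B(L)$ is attained at a fixed point of lifted BP, and $\frac1n\log Z\to B(L)$ in probability as the number $n$ of atoms grows. This holds for random ground networks of $L$, and for random covers of any fixed ground network of $L$.*

   *Suppose also that, along every sequence of states with values tending to $B^*$, the atom beliefs approach those of this fixed point in mean absolute difference. Then so do the true marginals in both random models, in probability.*

2. *Suppose $L$ is symmetry-breaking. Then on large random covers of some ground network, $\frac1n\log Z$ exceeds $B(L)$ by a constant with high probability. Moreover, there is $\varepsilon>0$ such that, for every $q$, approximating $\log Z(G)$ within $\varepsilon|G|$ on ground networks of $L$ of girth at least $q$ is NP-hard under randomized reductions.*

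The proof takes the rest of this section. We first describe the optimal states, then prove part 1, and then give the reduction.

### Optimal Beliefs on the Tree

Let $T$ be the tree in which each node has the neighbors prescribed by $L$. Its group $\Gamma$ of type-preserving automorphisms is transitive on each type. Let $\Omega$ be the compact metrizable space of states on $T$.

For a ground network $G$, define a random covering map $p:T\to G$ as follows. Send one node to a uniform node of its type, and extend outward by uniform type-preserving bijections of the remaining edges. Starting at either end of an edge gives the same distribution, so the starting node is irrelevant. The distribution of $\beta\circ p$, called the *law* of $\beta$, is therefore $\Gamma$-invariant.

The value $B(\beta)$ is the expectation of a fixed continuous function under this law. We use the same expectation to define the value of any invariant measure.

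**Lemma 1** *Every invariant probability measure on $\Omega^r$ is a weak limit of joint laws of $r$ rational states on finite ground networks.*

*Proof.* This is the usual approximation of invariant trees (cf. Elek 2010). Round the beliefs to finitely many labels and fix a radius $R$. Give each isomorphism class of labeled $R$-balls with center of type $u$ a density equal to $\rho_u$ times its probability.

Each edge at the center has a pattern, consisting of the labeled trees of depth $R-1$ on its two sides. By invariance, each pattern has the same density counted from atoms as from clauses. These are homogeneous linear equations with integer coefficients, so they have a nearby nonnegative rational solution.

Clear denominators, create that many nodes for each ball, and join edge ends with equal patterns. By induction on depth, the unrolled $R$-ball of each node is the one prescribed. Finally, choose rational beliefs matching the labels, and adjust the clause beliefs slightly to make their marginals exact. Refine the rounding and let $R\to\infty$. □

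**Lemma 2** *There are continuous concave functions $g_e:[0,1]\to\mathbb R$, one for each edge type, and constants with $\sum_u\rho_u\lambda_u=B^*$, such that the following slacks are nonnegative for all $b$ and $\mu$:*

$$s_a(b)=\lambda_a+\sum_ig_{a,i}(b_i)-H(b)-\mathbb E_b\log f_a,$$

$$s_v(\mu)=\lambda_v+(d_v-1)H(\mu)-\sum_{e\ni v}g_e(\mu).$$

*The last sum is over the $d_v$ edges at an atom.*

*Proof.* Given $g$, take the least $\lambda$ that makes the slacks nonnegative. By the minimax theorem, $\inf_g\sum_u\rho_u\lambda_u$ equals the maximum of

$$\sum_a\rho_a\,\mathbb E_{b\sim\pi_a}\big[H(b)+\mathbb E_b\log f_a\big]-\sum_v\rho_v(d_v-1)\,\mathbb E_{\mu\sim\nu_v}H(\mu).\tag{4}$$

Here $\pi_a,\nu_v$ range over probability measures with $\mathbb E_{\pi_a}g(b_i)\le\mathbb E_{\nu_{v(a,i)}}g(\mu)$ for all continuous concave $g$. Empirical distributions of states are feasible, so the maximum is at least $B^*$.

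Among the maximizers, choose one with largest $\sum_v\mathbb E_{\nu_v}\mu^2$. By Strassen's (1965) theorem, each constraint gives a coupling of $\mu$ with a variable $J$, distributed as $b_i$, such that $\mathbb E[J\mid\mu]=\mu$. Extend it by a bit $\sigma\sim\mathrm{Bernoulli}(J)$. We refine the solution, much as in Bowen's (2010) splitting argument.

- At an atom, draw $\mu$ and $\sigma\sim\mathrm{Bernoulli}(\mu)$. Then draw $\mathbf J=(J_e)_{e\ni v}$ independently from their conditional laws given $(\mu,\sigma)$.
- At a clause, draw $b\sim\pi_a$ and $\sigma_a\sim b$. At each position set $J=b_i$ and draw $\mu_i$ given $J$. Then draw that atom's other edge variables given $(\mu_i,\sigma_i)$.

Let each new belief be the posterior of the node's bits given all its other variables. Each position of a clause reproduces the atom's experiment, and the clause conditions on more. So the new measures are feasible. The expected log-factors do not change.

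An atom gains $(d_v-1)I(\sigma;\mathbf J\mid\mu)$ in (4). Information from conditionally independent observations is subadditive, so a clause loses at most $I(\sigma;\mathbf J\mid\mu)-I(\sigma;J_e\mid\mu)$ for each of its edges $e$. The net gain per atom is thus at least

$$\sum_{e\ni v}I(\sigma;J_e\mid\mu)-I(\sigma;\mathbf J\mid\mu)\ge0.$$

The new atom belief has second moment at least $\mathbb EJ_e^2\ge\mathbb E\mu^2$. Our choice of maximizer therefore forces $J_e=\mu$. So the marginals of $\pi_a$ are exactly the $\nu_v$, and these measures define an invariant Markov chain of beliefs on $T$. By Lemma 1, the maximum of (4) is at most $B^*$.

It remains to attain the infimum. Adding a constant to $g_e$ leaves $\sum\rho_u\lambda_u$ unchanged, so assume $\min g_e=0$. Then $\lambda_a\ge-|w_a|$ and $\lambda_v\ge\max g_e-d_v\log2$ for $e\ni v$. A minimizing sequence is therefore bounded, and by concavity a subsequence converges on $(0,1)$. Extend the limits continuously to $[0,1]$. The inequalities extend with them. □

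The $g$ terms cancel in any state, so

$$B(\beta)=B^*-s(\beta),\qquad s(\beta):=\frac1{|G|}\sum_{u\in G}s_u\ge0.\tag{5}$$

**Definition 2** A state on $T$ is *tight* if all its slacks vanish. The *phase space* $X$ is the closure of the union of the supports of all invariant probability measures on tight states.

Limits of laws of near-optimal states show that $X$ is nonempty. It is compact and invariant, and consists of tight states. Taking a countable mixture gives an invariant measure $\nu_X$ with support $X$. A point of $X$ fixed by $\Gamma$ is a symmetric state with no slack. Hence **if $L$ is symmetry-breaking, $\Gamma$ has no fixed point in $X$.**

**Lemma 3** *Suppose $s_v(\mu)=0$. For each edge $e=(a,i)$ at the atom, suppose we have a finite mixture, with positive weights, of clause beliefs with $s_a(b)=0$. Suppose $b_i$ averages to $\mu$ and $g_e(b_i)$ averages to $g_e(\mu)$. Then $|\ell(\mu)|\le\sum_{a\ni v}|w_a|$, the derivatives $h_e=-g_e'(\mu)$ exist, and*

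$$\sum_{e\ni v}h_e=(d_v-1)\ell(\mu).\tag{6}$$

*Each belief in the mixture has $b_i\in(0,1)$ and $-g_e'(b_i)=h_e$. Finally, a clause belief with zero slack and all marginals in $(0,1)$ is proportional to $f_a\exp(-\sum_ig_{a,i}'(b_i)\sigma_i)$.*

*Proof.* Let $s_a(b)=0$. Let $I$ be the set of positions where $g_{a,i}$ has a finite supergradient $-h_i$ at $b_i$. The other positions are deterministic under $b$. Replace $g_{a,i}$ by its supporting line for $i\in I$. This shows that, with the other positions held fixed, $b$ maximizes $H(b)+\mathbb E_b\log f_a+\sum_{i\in I}h_ib_i$.

So $b\propto f_a\exp(\sum_{i\in I}h_i\sigma_i)$ on that face. For $i\in I$ it follows that $b_i\in(0,1)$, that $|\ell(b_i)-h_i|\le|w_a|$, and that $h_i$ is unique. This proves the last claim.

Suppose $\mu=0$. Pick one belief from each mixture, replace the atom's bit in it by an independent $\mathrm{Bernoulli}(t)$, and replace $\mu$ by $t$. The total slack of the atom and these clauses becomes $-H(t)+O(t)$, which is negative for small $t$. So $\mu\ne0$, and likewise $\mu\ne1$.

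Take a supporting line of $g_e$ at $\mu$, with slope $-h_e$. By equality in Jensen's inequality, it touches $g_e$ at every $b_i$ in the mixture. Hence it is unique, and $|\ell(\mu)-h_e|\le|w_a|$. Differentiating $s_v$ at its minimum gives (6). Rewriting (6) as $\ell(\mu)=\sum_e(\ell(\mu)-h_e)$ gives the bound. □

With one-point mixtures, Lemma 3 says that a tight state is a BP fixed point. Its messages $h_e,\hat h_e$ satisfy $\ell(\mu_v)=h_e+\hat h_e=\sum_{e'\ni v}\hat h_{e'}$.

### Rigidity of the Phases

The next two lemmas are the only places where we need the factors to be clauses.

Suppose we switch position $i$ of two clauses of type $a$, whose atoms have values $\sigma$ and $\sigma'$. This multiplies the weight by

$$r(\sigma,\sigma')=\frac{f_a(\sigma'_i,\sigma_{-i})\,f_a(\sigma_i,\sigma'_{-i})}{f_a(\sigma)f_a(\sigma')}.$$

Define $\kappa(b,b')=-\log\mathbb E_{b\otimes b'}\,r$, a symmetric Lipschitz function. For edges $e,e'$ of $T$ of the same type and $x,y\in\Omega$, let $\kappa_{e,e'}(x,y)$ be $\kappa$ evaluated at the clause beliefs of $x$ at $e$ and of $y$ at $e'$. Enumerate the edges of $T$ and put

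$$Q(x,y)=\sum_j2^{-j}\kappa_{e_j,e_j}(x,y).$$

**Lemma 4** *For tight states, $Q(x,y)\ge0$, with equality exactly when $x=y$.*

*Proof.* Let the two states have beliefs $\mu,\mu'$ and messages $(h,\hat h),(h',\hat h')$ on an edge $e=(a,i)$. Direct summation gives

$$\kappa=\log\frac{(1+e^{h+\hat h})(1+e^{h'+\hat h'})}{(1+e^{h'+\hat h})(1+e^{h+\hat h'})}.$$

This has the sign of $\xi_e\hat\xi_e$, where $\xi_e=h-h'$ and $\hat\xi_e=\hat h-\hat h'$.

Concavity of $g_e$ gives $\xi_e(\mu-\mu')\ge0$. Next, reweight the clause belief of $x$ in position $i$ so that this marginal becomes $t$. In its slack, bound the other $g$ terms by their tangents. We obtain

$$g_e(t)-H(t)\ge g_e(\mu)-H(\mu)+\hat h\,(t-\mu).$$

Together with the same inequality for $y$, this gives $\hat\xi_e(\mu-\mu')\ge0$. If $\mu=\mu'$, both differences vanish. Thus $\kappa\ge0$.

Now suppose $\xi_e\hat\xi_e=0$ on every edge. Put

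$$\Delta_v=\ell(\mu_v)-\ell(\mu'_v)=\xi_e+\hat\xi_e=\sum_{e'\ni v}\hat\xi_{e'}.$$

If $\Delta_v\ne0$, some clause sends $v$ a difference $\hat\xi=\Delta_v$. Let $A\ne\emptyset$ be the set of positions of that clause with $\xi_j\ne0$, and let $R=\prod_jp_j/p'_j$.

For $j\in A$ we have $\hat\xi_j=0$, so (1) gives $p_j/p_j'=R$. Hence $R\ne1$ and $R=R^{|A|}$, which forces $|A|=1$. For the atom $u$ in that position, $\xi_j=\Delta_u$ and so $|\Delta_v|\le\theta|\Delta_u|$.

Since $\Delta$ is bounded, it vanishes everywhere. By Lemma 3, $x=y$. □

A *pair state* $\omega$ is a consistent family of local distributions for two assignments $(\sigma,\tau)$. Its value $B_2(\omega)$ is the Bethe value for the factors $f_a(\sigma_a)f_a(\tau_a)$. Write $\mu^{\tau_v}$ and $b^{\tau_a}$ for the conditional beliefs about $\sigma$.

At each node, take the slack of the $\tau$-marginal. At an atom, add $\mathbb Es_v(\mu^{\tau_v})$. At a clause, add

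$$\mathbb Es_a(b^{\tau_a})+\sum_i\big[\mathbb Eg_{a,i}(\mu_i^{\tau_i})-\mathbb Eg_{a,i}(b_i^{\tau_a})\big].$$

The brackets are nonnegative by concavity. Let $S_u$ be the average of this total and the one with $\sigma$ and $\tau$ exchanged. It is continuous and nonnegative. The chain rule for entropy gives

$$B_2(\omega)=2B^*-S(\omega),\qquad S(\omega):=\frac1{|G|}\sum_uS_u\ge0.\tag{7}$$

**Lemma 5** *If a pair state on $T$ has $S_u=0$ everywhere, then $\sigma$ and $\tau$ are independent at every node.*

*Proof.* Both marginals are tight, so they have full support. Apply Lemma 3 to each $\mu_v^t$, $t\in\{0,1\}$, and call the resulting messages $h_e^t$. At a clause,

$$b^{\tau}(\sigma)=f_a(\sigma)\exp\Big(\sum_ih_i^{\tau_i}\sigma_i\Big)\Big/Z_a(\tau).$$

The marginal law of $\tau$ is $f_a$ times a product of one-coordinate functions. By symmetry, so is its conditional law given $\sigma$. By Bayes' rule, $Z_a(\tau)$ is therefore a product of one-coordinate functions. By (1), so is $1-c\prod_ip_i^{\tau_i}$.

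With the other coordinates fixed, the $2\times2$ determinant of this function in $(\tau_i,\tau_j)$ is a nonzero multiple of $(p_i^1-p_i^0)(p_j^1-p_j^0)$. So at most one position has $\xi_i:=h_i^1-h_i^0\ne0$.

Put $\Delta_v=\ell(\mu_v^1)-\ell(\mu_v^0)$. If no position of a clause has $\xi_i\ne0$, then $\Delta=0$ on all its atoms. If only position $j$ does, then $\Delta_j=\xi_j$. For $i\ne j$, the marginal $b_i^\tau$ then takes two values, whose log-odds differ by at most $\theta|\xi_j|$. Both $\mu_i^0$ and $\mu_i^1$ are averages of these, so $|\Delta_i|\le\theta|\Delta_j|$.

Thus $\xi_e\in\{0,\Delta_v\}$ on every edge at $v$, and (6) gives $\sum_e\xi_e=(d_v-1)\Delta_v$. If $\Delta_v\ne0$, one of these edges has $\xi_e=0$. So $|\Delta_v|\le\theta|\Delta_u|$ for another atom $u$. Boundedness gives $\Delta\equiv0$, hence $\xi\equiv0$. □

**Lemma 6** *Let $\psi\ge0$ be continuous on $\Omega$ and vanish on $X$. For every $\alpha>0$ there is $K$ such that all states on all ground networks satisfy*

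$$\mathbb E\psi(\beta\circ p)\le\alpha+Ks(\beta).$$

*The same holds for pair states, with $S$ in place of $s$, if $\psi$ vanishes whenever $\sigma$ and $\tau$ are independent at every node.*

*Proof.* Otherwise there are states with slack tending to $0$ and $\mathbb E\psi>\alpha$. A limit of their laws is invariant and has zero slack at every node almost surely. By Definition 2, or by Lemma 5, it gives $\psi$ expectation $0$. This is a contradiction. □

### Exactness on Random Networks

Let $\beta$ be a state on $G$ with slack $\eta$. In a random cover, let $Y$ be the total weight of the assignments with one fixed profile, chosen to tend to $\beta$. By (2), (5) and (7),

$$\mathbb EY=e^{n(B^*-\eta)+o(n)},\qquad\mathbb EY^2\le e^{2nB^*+o(n)},\qquad\mathbb EZ\le e^{nB^*+o(n)}.$$

The Paley–Zygmund inequality gives $\Pr(Y\ge\mathbb EY/2)\ge e^{-2\eta n-o(n)}$. By (3) and concentration, with probability tending to one,

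$$B^*-\eta-O(\sqrt\eta)-o(1)\le\tfrac1n\log Z\le B^*+o(1).\tag{8}$$

For symmetric $\beta$, the same argument applies to random ground networks.

If $L$ is lossless, the best symmetric state has $\eta=0$. It is tight, and so is a fixed point of lifted BP. Now (8) gives the limit in part 1. If $L$ is symmetry-breaking, (8) with small $\eta$ gives the first claim of part 2.

For the marginals, draw two independent samples from the random network. By (2), (7), (8) and Markov's inequality, their joint profile has $S\to0$ in probability. Its two marginals then have slack tending to zero. By Lemma 6, the profile is close on average to their product.

Under the extra hypothesis of part 1, the averages of $\Pr(\sigma_v=1)$ and $\Pr(\sigma_v=1)^2$ over a supernode therefore tend to $\mu$ and $\mu^2$, where $\mu$ is its lifted belief. This completes part 1.

### Hardness on Compact Spaces

A *template* is a compact metric space with a family of continuous cost functions of finitely many arguments. An *instance* is a list of constraints, each applying a cost function to variables. Its optimum $\mathrm{opt}$ is the least average cost of an assignment. The template is *hard* if, for some finite subfamily and some $\varepsilon>0$, estimating $\mathrm{opt}$ within $\varepsilon$ is NP-hard.

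**Theorem 2** *Let a group $\Gamma$ of homeomorphisms of a compact metric space $X$ preserve a probability measure and have no common fixed point. Let $Q\ge0$ be continuous and symmetric on $X^2$, and vanish exactly on the diagonal. Then the template with cost functions $Q(x,\gamma y)$, $\gamma\in\Gamma$, is hard.*

*Proof.* None of the following operations turns templates that are not hard into a hard one.

(a) *Adding an expressible function.* This means a uniform limit of functions built by nonnegative linear combination, addition of constants, and minimization over variables. To eliminate it, approximate with rational weights and use fresh auxiliary variables for each constraint. Treating a tuple of variables as one variable is harmless for the same reason.

(b) *Restricting to the minimum set of a unary cost function $u$.* Let $x'$ be a nearest point of that set to $x$. By compactness, for any cost function $F$ and $\alpha>0$, large $K$ gives

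$$F(x_1,\dots,x_k)+K\sum_i(u(x_i)-\min u)\ge F(x_1',\dots,x_k')-\alpha.$$

So these penalties simulate the restriction within $\alpha$.

(c) *Intersecting a chain of nonempty closed subsets.* Some member lies in any given neighborhood of the intersection. Its optima are uniformly close to those of the intersection.

We use these operations in four steps.

*Step 1: an involution without fixed points.* By compactness, finitely many elements $\gamma_1,\dots,\gamma_r$ already have no common fixed point. Among the probability measures they preserve, let $\nu$ minimize $D(\nu)=\iint Q\,d\nu\,d\nu$. The minimum $D_0$ is positive, since $\nu$ is not a point mass.

For pairs $P=(x_1,x_2)$ and $R=(y_1,y_2)$, define

$$A_{\parallel}=Q(x_1,y_1)+Q(x_2,y_2),\qquad A_\times=Q(x_1,y_2)+Q(x_2,y_1).$$

Each has mean $2D_0$ under $\nu^4$. They differ near $(x,y,y,x)$ for distinct $x,y$ in the support. Hence $D_1:=\frac12\int\min(A_\parallel,A_\times)\,d\nu^4<D_0$.

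Partition $X$ into finitely many small Borel cells, and take one variable for each ordered pair of cells. Write $z_P$ for the variable containing $P$, and $P^*$ for $P$ reversed. Put

$$u(z)=K\sum_j\int Q(z_{\gamma_jP},\gamma_jz_P)\,d\nu^2+\frac12\int\big[Q(z_P,z_{R'})+Q(z_{P^*},z_{R'^*})\big]\,d\nu^4,$$

where $R'=R$ if $A_\parallel\le A_\times$, and $R'=R^*$ otherwise. This function is expressible. It is invariant under the involution $(\iota z)_P=z_{P^*}$.

Suppose $\iota z=z$ and $u(z)\le(D_0+D_1)/2$. The second term equals $D(\nu_z)$, where $\nu_z$ is the law of $z_P$. The first term couples $\nu_z$ with each $\gamma_j\nu_z$ at expected cost at most $D_0/K$. If this were possible for arbitrarily large $K$, with any partitions, a limit would be an invariant measure with $D<D_0$. So we can fix $K$ for which it is impossible, whatever the partition.

On the other hand, let $z_P$ be a representative of the cell of the first coordinate of $P$. Then $u(z)\to D_1$ as the cells shrink. For small cells, the minimum set $Y$ of $u$ therefore has no fixed point of $\iota$.

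Redefine $Q$ on $Y$ by summing over coordinates, so that $Q(\iota x,\iota y)=Q(x,y)$. By (a) and (b), it suffices to show that $Y$ is hard with the costs $Q(x,y)$ and $Q(x,\iota y)$.

*Step 2: constants.* By Zorn's lemma and compactness, we may replace $Y$ by a minimal nonempty closed $\iota$-invariant subset that has the same optimum on every instance. We claim that adding the unary costs $Q(\cdot,c)$, $c\in Y$, does not then create hardness.

Fix $\alpha>0$, and cover $Y$ by finitely many nonempty open sets $U$ of diameter at most $\alpha$. By minimality, each $U$ has an instance all of whose optimal solutions use a point of $U\cup\iota U$. Take the disjoint union of these instances. In every optimal solution $z$, the points $z_i,\iota z_i$ form an $\alpha$-net.

Add all constraints $Q(z_i,z_j)$ and $Q(z_i,\iota z_j)$ with small positive weights. Optimal solutions still give $2\alpha$-nets. The least total cost is concave in the new weights, so we can choose them at a point of differentiability. Then all optimal solutions give the same value to each added constraint. Fix one optimal solution $z^0$.

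Given an instance with constants from a finite set, replace each constant by the symbol $z_i$ or $\iota z_i$ whose value under $z^0$ is nearest. Use one tuple $z$ for the whole instance, and force it toward the optimal set as in (b).

For any optimal $z$, an assignment can be rounded to the net of $z$. It can then be moved to the corresponding points of the net of $z^0$ with no further change in cost. So the optimum of the instance changes by an amount that tends to zero with $\alpha$, uniformly over instances. This proves the claim.

*Step 3: a median space.* Suppose $Y$ with constants is not hard. By (c) and Zorn's lemma, there is a minimal nonempty closed $\iota$-invariant $W\subseteq Y$ that is not hard with these costs. By (a) and (b), every expressible $\iota$-invariant unary function is constant on $W$. We apply this repeatedly, with all points and minimizations in $W$.

First, $Q(x,\iota x)$ is a constant $D>0$. Next, $Q(x,a)+Q(\iota x,a)$ is constant in $x$. Setting $x=a$ gives

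$$Q(x,a)+Q(\iota x,a)=D.\tag{9}$$

Let $F(x)=\min_y[Q(x,y)+Q(y,a)]$. The constant $F(x)+F(\iota x)$ equals $D$, again by setting $x=a$. Since $F\le Q(\cdot,a)$, equation (9) forces $F=Q(\cdot,a)$. Thus $Q$ satisfies the triangle inequality, and is a metric on $W$.

Now let $F(x)=\min_y[Q(x,y)+Q(a,y)+Q(b,y)]$. Setting $x=a$ gives $F(x)+F(\iota x)=D+Q(a,b)$. By the triangle inequality, $F(x)$ is at least half the perimeter of $x,a,b$. By (9), the half-perimeters for $x$ and $\iota x$ already sum to $D+Q(a,b)$. So equality holds. Every triple therefore has a *median*, a point metrically between each two of its members.

Let $\mathcal M$ be the set of medians of $a,b,c$. The function $Q(x,\mathcal M)$ is expressible, by penalizing $Q(a,y)+Q(b,y)+Q(c,y)$ as in (b). By (9),

$$Q(x,\mathcal M)+Q(\iota x,\mathcal M)=D-\Big(\max_{y\in\mathcal M}Q(x,y)-\min_{y\in\mathcal M}Q(x,y)\Big).$$

This is constant in $x$. It equals $D$ at $x=a$, because all medians are equally far from $a$. Taking $x\in\mathcal M$ shows that the median is unique.

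*Step 4: Max-Cut.* A metric space in which every triple has a unique median embeds isometrically in $L^1$ (Chatterji, Druţu, & Haglund 2010). So on any finite $\iota$-invariant subset of $W$, the metric $Q$ is a positive combination of nontrivial cut metrics.

By (9), every point lies between $x$ and $\iota x$. This must also hold in each of these cut metrics. Each cut therefore separates every pair $x,\iota x$, and the weights of the cuts sum to $D$.

Given a graph, impose $Q(x_u,\iota x_v)$ on each edge $uv$. The total cost of an assignment is $D$ times an average, over cuts, of the number of uncut edges. Any single cut is realized using two points $a,\iota a$. So $\mathrm{opt}$ is $D$ times the least fraction of uncut edges. Estimating this within a small constant is NP-hard (Håstad 2001). This contradicts the choice of $W$. □

### Embedding Phases in Ground Networks

We return to the phase space $X$, and show that ground networks of $L$ can simulate its cost functions.

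**Lemma 7** *Fix finitely many functions $\kappa_{e,e'}$ on $X$, and $\alpha_0>0$. There is $\delta>0$ with the following property. For each $q$, a randomized polynomial-time algorithm maps any instance $I$ to a ground network $G_I$ of $L$ such that, with probability at least $0.9$, the girth is at least $q$ and*

$$\Big|\frac{\log Z(G_I)}{|G_I|}-B^*+\delta\,\mathrm{opt}(I)\Big|\le\alpha_0\delta.$$

*Proof.* We choose small constants $\alpha,\delta,\eta$ and a large constant $N$, in that order. Here $o(n)$ refers to $N\to\infty$, uniformly in $I$. Call the edges of $T$ used by the cost functions *ports*.

*The base network.* Choose $y_1,\dots,y_r\in X$ so that every instance has an assignment to these points of cost at most $\mathrm{opt}+\alpha$. Choose basic open neighborhoods $U_j\ni y_j$ in $\Omega$ such that each cost varies by at most $\alpha$ on each $U_i\times U_j$. Put $\zeta=\frac12\prod_j\nu_X(U_j)>0$.

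Apply Lemma 1 to $\nu_X^{\otimes r}$. For any $\eta>0$, it gives a network $G$ with rational states $\beta^1,\dots,\beta^r$ of slack at most $\eta$, such that

$$\Pr(\beta^j\circ p\in U_j\text{ for all }j)\ge\zeta.$$

A *mark* is a covering map $p$ conditioned on this event. The constant $\zeta$ does not depend on $\eta$. This lets us choose $\delta$ before $G$.

*The construction.* Let $I$ have $M$ constraints, and let variable $z$ occur $d_z$ times. Let the $p_z$ be independent marks, one for each variable. Take $N$ divisible by the denominators of the $\beta^j$, and run the procedure in Table 1. Edges are named by their clause ends.

**Table 1: Embedding an instance in a ground network.**

```
for each variable z
    G_z ← a random (d_z N)-cover of G
n ← total number of atoms, which is 2MN|G|
for each constraint κ_{e,e'}(z, z') and each pair (f, f') of edges of G
    repeat ⌊(δn/M) · Pr(p_z(e) = f and p_z'(e') = f')⌋ times
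        pick independent uniform copies of f in G_z and of f' in G_z'
        switch them
return the resulting network
```

Put $n_z=|G_z|$, so that $n_z/n=d_z/2M$. Let $\tilde Z$ be the partition function of the unswitched covers, with one extra factor $r$ for each switch. It would equal $Z$ if no clause were picked twice.

Each clause is picked $O(\delta/\zeta)$ times in expectation, and there are at most $\delta n$ switches. Hence, conditionally on any covers,

$$\mathbb E|\log Z-\log\tilde Z|=O(\delta^2n/\zeta)+o(n).\tag{10}$$

This is $O(\alpha\delta n)$ once $\delta\le\alpha\zeta$ and $N$ is large.

For profiles $\boldsymbol\beta=(\beta_z)$, let $C(\boldsymbol\beta)$ be the expected average cost of the assignment $z\mapsto\beta_z\circ p_z$. Fix a truth assignment with these profiles. The switches are independent, so the expected product of its $r$ factors depends only on the profiles, and equals $\exp(-\delta nC(\boldsymbol\beta)+o(n))$.

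*Upper bound.* For $x\in\Omega$, let $\psi(x)$ be the minimum over $x'\in X$ of the largest $\ell_1$ distance between the clause beliefs of $x$ and $x'$ at a port. Round each $\beta_z\circ p_z$ to $X$. Apply Lemma 6 with error $\alpha\zeta$, noting that conditioning to get a mark costs a factor of at most $1/\zeta$. This gives

$$C(\boldsymbol\beta)\ge\mathrm{opt}(I)-O(\alpha)-K\sum_z\frac{n_z}{n}s(\beta_z),$$

where $K$ is independent of $G$ and $I$. Take $\delta\le1/K$. The slack in (5) then absorbs the last term. By (2), (10) and Jensen's inequality,

$$\mathbb E\log Z\le n\big(B^*-\delta\,\mathrm{opt}(I)+O(\alpha\delta)\big).\tag{11}$$

*Lower bound.* Take a near-optimal assignment $z\mapsto y_{j(z)}$ and the profiles $\beta_z=\beta^{j(z)}$. Their cost satisfies $C\le\mathrm{opt}(I)+2\alpha$. Let $Y$ be the part of $\tilde Z$ with these profiles, and let $Y_0$ be the same sum without the $r$ factors. Then

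$$\mathbb EY_0\ge e^{n(B^*-\eta)-o(n)},\qquad\mathbb EY_0^2\le e^{2nB^*+o(n)},\qquad\mathbb E[Y\mid\text{covers}]=Y_0\,e^{-\delta nC+o(n)}.$$

Expand $\mathbb EY^2$ over pair profiles $\omega_z$. Each switch contributes the expectation of a product of two $r$ factors. Its logarithm is $-2\kappa$, up to an error controlled by the two clause pair beliefs: it is $O(1)$ times their $\ell_1$ distances from the products of their marginals.

By the pair form of Lemma 6, these errors total at most $O(\alpha\delta n)+\delta K'\sum_zn_zS(\omega_z)$, with $K'$ independent of $G$ and $I$. Take $\delta\le1/K'$. Then (7) gives

$$\mathbb EY^2\le\exp\big(2nB^*-2\delta nC+O(\alpha\delta n)\big).$$

Now take $\eta=\alpha\delta^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-3\eta n}$ the covers satisfy both

$$Y_0\ge\mathbb EY_0/2\qquad\text{and}\qquad\mathbb E[Y^2\mid\text{covers}]\le e^{3\eta n}\,\mathbb EY^2.$$

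For such covers, a second use of Paley–Zygmund gives $Y\ge\frac12\mathbb E[Y\mid\text{covers}]$ with conditional probability $e^{-O(\alpha\delta n)}$. Apply (3) to $\log\tilde Z$ as a function of the at most $\delta n$ switches. With (10), this yields

$$\mathbb E[\log Z\mid\text{covers}]\ge n\big(B^*-\delta C-O(\sqrt\alpha\,\delta)\big).$$

The left side changes by $O(1)$ under a transposition in the covers. Applying (3) to the covers loses a further $O(\sqrt\eta\,n)=O(\sqrt\alpha\,\delta n)$. Therefore

$$\mathbb E\log Z\ge n\big(B^*-\delta\,\mathrm{opt}(I)-O(\sqrt\alpha\,\delta)\big).\tag{12}$$

For small $\alpha$ and large $N$, (11), (12) and concentration give the required accuracy.

*Girth.* Condition on the switches, and explore the radius-$q$ neighborhood of a node. Each step reveals one value of a uniform permutation on at least $N$ points. So a cycle closes with probability $O_q(1/N)$, and with high probability there are $o(n)$ cycles shorter than $q$.

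Switch an edge of such a cycle with an edge of the same type that lies at distance more than $q$ and on no short cycle. This destroys the cycle and creates no new short one. Repeating until none remains changes $\log Z$ by $o(n)$. □

*End of the proof of Theorem 1.* Let $L$ be symmetry-breaking. Then $\Gamma$ preserves $\nu_X$ and fixes no point of $X$. By Lemma 4, Theorem 2 applies to $Q$.

Each $Q(x,\gamma y)$ is a uniform limit of nonnegative combinations of the functions $\kappa_{e,e'}$. So for some finite set of these and some $\varepsilon_0>0$, estimating $\mathrm{opt}$ within $\varepsilon_0$ is NP-hard.

Apply Lemma 7 with $\alpha_0=\varepsilon_0/3$, and put $\varepsilon=\varepsilon_0\delta/3$. An estimate of $\log Z(G_I)$ within $\varepsilon|G_I|$, together with a fixed rational approximation of $B^*$, gives $\mathrm{opt}(I)$ within $\varepsilon_0$. □

## Examples

### Social Networks

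Consider the Friends & Smokers model used by Singla and Domingos, with positive weights and all friendships observed. Its nonunit clauses are implications between two atoms.

Maximize such a clause's Bethe term with its two marginals fixed. The result is supermodular in those marginals, because its Hessian is minus the inverse covariance matrix of two positively correlated bits. So coupling the atom beliefs of different supernodes by their quantiles cannot decrease the value of a state. The resulting value is an average of values of symmetric states.

Hence every connected lifted network of this model is lossless. This agrees with Ruozzi's (2012) inequality for covers of attractive models.

### Exclusion Clauses

Take one supernode and the clause $\neg P(x_1)\vee\dots\vee\neg P(x_k)$, with $k\ge2$ and weight $w>0$. Let each atom occur $t$ times in each position. The value of a state is the average over clauses of

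$$\phi(b)=t\big(H(b)+\mathbb E_b\log f\big)-\Big(t-\frac1k\Big)\sum_iH(b_i).$$

Any $b$ is realized on a network with $k$ classes of atoms, by using its cyclic shifts. So $B^*=\max\phi$, and symmetry breaks exactly when no maximizer has equal marginals.

One deterministic false bit and $k-1$ independent fair bits give $\phi=tw+(1-1/k)\log2$. With all marginals equal to $\mu$,

$$\phi=tw+H(\mu)-t\big[kH(\mu)-H(b)+w\,b(1,\dots,1)\big].$$

The bracket is nonnegative and vanishes only if $\mu=0$. So this expression has maximum $tw+o(1)$ as $t\to\infty$. Symmetry therefore breaks for all large $t$, and Theorem 1 gives hardness at every $t$ for which it breaks.

## Conclusion and Future Work

For connected lifted networks of finitely weighted clauses, one comparison of Bethe values separates two outcomes. Either the best fixed point of lifted BP gives the asymptotically exact value of $\frac1n\log Z$ on random networks and random covers, or approximating that value is NP-hard under randomized reductions. In particular, any phase transition that invalidates this Bethe prediction on random networks implies worst-case hardness.

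The positive half concerns random networks, and we have not shown that it extends to every network of large girth. That is the main open question. We also make no claim that the BP iteration converges to its best fixed point. Other directions are hard clauses, features that are not clauses, and deciding the criterion exactly.
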